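# A short proof of global convergence for the nonnegative maximal correlation problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The maximal correlation problem (MCP) asks for the maximum of a quadratic form $\mathbf x^\top A\mathbf x$ over a product of unit spheres. Zhang, Liao and Sun proved that if $A$ is symmetric, positive definite, nonnegative and irreducible, then the Horst-Jacobi and Gauss-Seidel algorithms converge to the global maximizer from every nonnegative starting point for which they are defined. We derive this theorem, for both algorithms at once, from the tangent-line inequality for $t^2-1-2\ln t$. The proof uses no Perron-Frobenius theory, no global optimality criterion and no earlier convergence result. It needs only a positive diagonal in place of positive definiteness, and it also yields uniqueness of the maximizer up to sign and a linear rate of convergence. A separate short argument recovers their global optimality criterion for symmetric nonnegative matrices.

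**Keywords** Maximal correlation problem · Multivariate eigenvalue problem · Power method · Gauss-Seidel method · Nonnegative irreducible matrix · Relative entropy

## 1 Introduction

Canonical correlation analysis, which goes back to Hotelling [7], relates sets of random variables through linear combinations that are as strongly correlated as possible. Horst's version for $m$ sets [6] leads to the following problem.

Let $A=(a_{pq})\in\mathbb R^{n\times n}$ be symmetric, and let $n=n_1+\dots+n_m$ with all $n_i\ge1$. Split $\mathbf x\in\mathbb R^n$ into blocks $\mathbf x_i\in\mathbb R^{n_i}$, and split $A$ accordingly into blocks $A_{ij}$. The *maximal correlation problem* (MCP) is

$$\text{maximize } r(\mathbf x):=\mathbf x^\top A\mathbf x\quad\text{over}\quad \mathcal M:=\{\mathbf x\mid \|\mathbf x_i\|_2=1,\ i=1,\dots,m\}.\tag{1.1}$$

By the Lagrange multiplier rule, every maximizer solves the *multivariate eigenvalue problem* (MEP)

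$$A\mathbf x=\Lambda\mathbf x,\qquad \mathbf x\in\mathcal M,\qquad \Lambda=\operatorname{diag}\{\lambda_1I^{[n_1]},\dots,\lambda_mI^{[n_m]}\},\tag{1.2}$$

where $I^{[n_i]}$ is the identity of order $n_i$. We write $\mathbf x(p)$ for the $p$-th entry of $\mathbf x$ and $b(p)$ for the index of the block containing it. The symbols $\ge_e$, $>_e$ and $|\mathbf x|$ are understood entrywise. For symmetric nonnegative $A$, we call $p$ and $q$ *adjacent* if $a_{pq}>0$. Irreducibility of $A$ means that this graph is connected.

Two iterations are standard. In sweep $k=0,1,\dots$, both run through $i=1,\dots,m$, form a vector $\mathbf y_i^{(k)}$, and set

$$\lambda_i^{(k)}:=\|\mathbf y_i^{(k)}\|_2,\qquad \mathbf x_i^{(k+1)}:=\mathbf y_i^{(k)}/\lambda_i^{(k)}.$$

**Algorithm 1** (Horst-Jacobi [6]) $\quad\mathbf y_i^{(k)}:=\sum_{j}A_{ij}\mathbf x_j^{(k)}$.

**Algorithm 2** (Gauss-Seidel [3]) $\quad\mathbf y_i^{(k)}:=\sum_{j<i}A_{ij}\mathbf x_j^{(k+1)}+\sum_{j\ge i}A_{ij}\mathbf x_j^{(k)}$.

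We call $\mathbf x^{(0)}\ge_e0$ *admissible* if the first sweep involves no division by zero. Otherwise the algorithm generates no sequence.

For positive definite $A$, Chu and Watterson [3] analyzed the convergence of Algorithm 1 to solutions of the MEP, and Zhang and Chu [10] did so for Algorithm 2. Such solutions need not be global maximizers. Hanafi and Ten Berge [5] showed that negative semi-definiteness of $A-\Lambda$ is sufficient for global optimality, and that it is necessary when $m=2$ or $A$ is entrywise positive. Zhang, Liao and Sun [12] extended this criterion to nonnegative matrices. Under their standing assumption of positive definiteness, they went on to prove that both algorithms reach the global maximizer from nonnegative starting points when $A$ is nonnegative and irreducible [12, Theorem 4.3]. Zhang and Liao [11] obtained an analogue for an alternating variable method. There is also a Perron-Frobenius theory for multi-homogeneous maps [4]. It does not apply directly, because $\sum_jA_{ij}\mathbf x_j$ is in general not homogeneous in each block separately.

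The proof in [12], the only earlier one we know, has three parts. The convergence analyses of [3] and [10], one for each algorithm, show that cluster points solve the MEP. The optimality criterion and the Perron-Frobenius theorem show that a nonnegative solution is a global maximizer. Uniqueness theorems for $\Lambda$ and for the maximizer then show that there is only one cluster point.

We replace all three parts by one inequality, Lemma 3.2, which compares the iterates directly with a positive solution. The obstacle to such a comparison is that each block is rescaled by its own factor $\lambda_i^{(k)}$ in each sweep. We measure the error by a convex function for which these factors cancel exactly. Uniqueness then becomes a consequence of convergence.

The ingredients have precedents. Applying a convex function to the ratio of a solution and a positive steady state is the general relative entropy method, developed for linear equations by Michel, Mischler and Perthame [9]. Testing an equation against $(x^2-u^2)/x$ is the device of Brezis and Oswald [2]. A telescoping logarithmic potential appears in Arimoto's analysis of the channel capacity iteration [1]. What we add is the observation that this test function removes all the block normalizations, so that the entropy argument applies to both nonlinear iterations. No result from these papers is used.

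Section 2 treats the optimality criterion and is not needed afterwards. Section 3 contains the complete proof of the convergence theorem. Section 4 deduces uniqueness and the rate, and Section 5 concludes.

## 2 The optimality criterion for nonnegative matrices

The following statement is Theorem 2.3 of [12], together with the uniqueness of the multivariate eigenvalues proved there. Our proof of necessity is a first-order version of the square-root construction used to show exactness of semidefinite relaxations [8, 13]. The remaining steps are those of [5, 12].

**Theorem 2.1** *Suppose $A$ is symmetric and nonnegative, and $(\mathbf x,\Lambda)$ solves the MEP. Then $\mathbf x$ is a global maximizer of the MCP if and only if $A-\Lambda$ is negative semi-definite. All global maximizers have the same $\Lambda$.*

*Proof* For $\mathbf z\in\mathcal M$ we have $r(\mathbf z)-r(\mathbf x)=\mathbf z^\top(A-\Lambda)\mathbf z$, which gives sufficiency.

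Conversely, let $\mathbf x$ be a global maximizer, and take $\mathbf z\in\mathbb R^n$ and $\tau>0$. Let $D_\tau$ multiply block $i$ by $(1+\tau\|\mathbf z_i\|_2^2)^{-1/2}$, and put $\mathbf v(p):=\sqrt{\mathbf x(p)^2+\tau\mathbf z(p)^2}$. Then $D_\tau\mathbf v\in\mathcal M$, and the Cauchy-Schwarz inequality gives $\mathbf v(p)\mathbf v(q)\ge\mathbf x(p)\mathbf x(q)+\tau\mathbf z(p)\mathbf z(q)$. Since $A$ is nonnegative and $A\mathbf x=\Lambda\mathbf x$,

$$r(\mathbf x)\ge r(D_\tau\mathbf v)\ge r(D_\tau\mathbf x)+\tau\, r(D_\tau\mathbf z)=r(\mathbf x)-\tau\sum_i\lambda_i\|\mathbf z_i\|_2^2+\tau\, r(\mathbf z)+O(\tau^2).$$

Letting $\tau\downarrow0$ yields $\mathbf z^\top(A-\Lambda)\mathbf z\le0$.

Finally, any other global maximizer $\mathbf z$ satisfies $\mathbf z^\top(A-\Lambda)\mathbf z=0$. By semi-definiteness $A\mathbf z=\Lambda\mathbf z$, and this equation determines $\Lambda$ because no block of $\mathbf z$ vanishes. □

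## 3 Convergence of the two algorithms

Throughout this section, $A$ is symmetric, nonnegative and irreducible, and has a positive diagonal. The last condition holds whenever $A$ is positive definite.

Let $E$ be the set of pairs $(p,q)$ for which the update of entry $p$ reads the *old* value of entry $q$. Thus $E$ consists of all pairs for Algorithm 1, and of the pairs with $b(q)\ge b(p)$ for Algorithm 2. Both algorithms take the form

$$\lambda^{(k)}_{b(p)}\,\mathbf x^{(k+1)}(p)=\sum_{q:\,(p,q)\in E}a_{pq}\,\mathbf x^{(k)}(q)+\sum_{q:\,(p,q)\notin E}a_{pq}\,\mathbf x^{(k+1)}(q).\tag{3.1}$$

In both cases $E$ contains at least one of $(p,q)$ and $(q,p)$. In particular, it contains $(p,p)$.

**Lemma 3.1** *Every $\mathbf x^{(0)}\ge_e0$ without a zero block is admissible. From any admissible point all iterates are defined, and $\mathbf x^{(k)}>_e0$ for $k\ge n$. Every nonnegative solution of the MEP is a positive fixed point of both algorithms.*

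*Proof* All terms in (3.1) are nonnegative and $a_{pp}>0$. Hence a nonzero block $\mathbf x_i^{(k)}$ gives $\mathbf y_i^{(k)}\ne0$, so every sweep that starts without a zero block is defined. For the same reason, a positive entry stays positive, and after one sweep all adjacent entries are positive too. By connectedness, $\mathbf x^{(k)}>_e0$ for $k\ge n$. A solution $\mathbf u\ge_e0$ of the MEP has $\lambda_i=\mathbf u_i^\top(A\mathbf u)_i>0$, so it is a fixed point, and is therefore positive. □

Fix a solution $(\mathbf u,\Lambda)$ of the MEP with $\mathbf u>_e0$. Define

$$w_{pq}:=a_{pq}\mathbf u(p)\mathbf u(q)=w_{qp},\qquad g(t):=t^2-1-2\ln t\quad(t>0).$$

Since $g''\ge2$,

$$(s-t)^2\le g(s)-g(t)-g'(t)(s-t)\qquad(s,t>0).\tag{3.2}$$

Taking $t=1$ shows that $g\ge0$. For $\mathbf x>_e0$, set

$$V(\mathbf x):=\sum_{(p,q)\in E}w_{pq}\;g\!\left(\frac{\mathbf x(q)}{\mathbf u(q)}\right)\ge0 .$$

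**Lemma 3.2** *Let $\mathbf x=\mathbf x^{(k)}$ and $\hat{\mathbf x}=\mathbf x^{(k+1)}$ be positive iterates of either algorithm. Put $t_p:=\mathbf x(p)/\mathbf u(p)$ and $\hat t_p:=\hat{\mathbf x}(p)/\mathbf u(p)$. Then*

$$\sum_{(p,q)\in E}w_{pq}\,(t_q-\hat t_p)^2\le V(\mathbf x)-V(\hat{\mathbf x}).\tag{3.3}$$

*Proof* Let $s_{pq}:=t_q$ if $(p,q)\in E$, and $s_{pq}:=\hat t_q$ otherwise. For $p$ in block $i$, (3.1) and $A\mathbf u=\Lambda\mathbf u$ give

$$\sum_q w_{pq}(s_{pq}-\hat t_p)=(\lambda_i^{(k)}-\lambda_i)\,\mathbf u(p)\hat{\mathbf x}(p).$$

Multiply by $g'(\hat t_p)=2\,\dfrac{\hat{\mathbf x}(p)^2-\mathbf u(p)^2}{\mathbf u(p)\hat{\mathbf x}(p)}$ and sum over $p$:

$$\sum_{p,q}w_{pq}\,g'(\hat t_p)(s_{pq}-\hat t_p)=2\sum_i(\lambda_i^{(k)}-\lambda_i)\big(\|\hat{\mathbf x}_i\|_2^2-\|\mathbf u_i\|_2^2\big)=0 .$$

So when (3.2) is summed with the weights $w_{pq}$, its linear term drops out. Using $w_{pq}=w_{qp}$, we obtain

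$$\sum_{p,q}w_{pq}(s_{pq}-\hat t_p)^2\le\sum_{p,q}w_{pq}\big(g(s_{pq})-g(\hat t_p)\big)=\sum_{p,q}w_{pq}\big(g(s_{pq})-g(\hat t_q)\big).$$

On the right, the terms outside $E$ vanish and the others add up to $V(\mathbf x)-V(\hat{\mathbf x})$. On the left, we discard the terms outside $E$. □

The next theorem contains Theorem 4.3 of [12].

**Theorem 3.3** *Suppose $A$ is symmetric, nonnegative and irreducible, with a positive diagonal. Then the MCP has a global maximizer $\mathbf x^*>_e0$ to which both the Horst-Jacobi and the Gauss-Seidel iterates converge from every admissible $\mathbf x^{(0)}\ge_e0$.*

*Proof* Since $\mathcal M$ is compact and $r(|\mathbf x|)\ge r(\mathbf x)$, there is a global maximizer $\mathbf x^*\ge_e0$. It solves the MEP, so it is positive by Lemma 3.1. Take $\mathbf u=\mathbf x^*$ and $k\ge n$. By (3.3), the nonnegative sequence $V(\mathbf x^{(k)})$ is nonincreasing, so

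$$\Delta_k:=V(\mathbf x^{(k)})-V(\mathbf x^{(k+1)})\to0 .$$

Let $\omega$ be the smallest positive weight $w_{pq}$. Let $p,q$ be adjacent, labelled so that $(p,q)\in E$. The terms $(p,q)$ and $(p,p)$ of (3.3) show that $t_q$ and $t_p$ both lie within $\sqrt{\Delta_k/\omega}$ of $\hat t_p$. By connectedness, any two of $t_1,\dots,t_n$ differ by at most $2n\sqrt{\Delta_k/\omega}$. Also $\min_pt_p\le1\le\max_pt_p$, because $\|\mathbf x^{(k)}\|_2=\|\mathbf x^*\|_2$. Therefore

$$\delta_k:=\max_p\left|\frac{\mathbf x^{(k)}(p)}{\mathbf x^*(p)}-1\right|\le2n\sqrt{\Delta_k/\omega}\to0.\tag{3.4}$$

□

By continuity, the numbers $\lambda_i^{(k)}$ converge as well, to the multivariate eigenvalues of $\mathbf x^*$. The assumption on the diagonal, or the stronger standing assumption in [12], cannot simply be omitted.

*Example 1* Let $m=1$, $A=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $\mathbf x^{(0)}=(1,0)^\top$. The matrix is symmetric, nonnegative and irreducible, but both algorithms alternate between $(1,0)^\top$ and $(0,1)^\top$.

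## 4 Uniqueness and rate of convergence

We first recover Theorem 3.7, Lemma 4.1 and Corollary 4.2 of [12].

**Corollary 4.1** *Suppose $A$ is symmetric, nonnegative and irreducible. Then the MEP has exactly one nonnegative solution $\mathbf x^*$. It is positive, and the global maximizers of the MCP are exactly $\pm\mathbf x^*$.*

*Proof* Adding the identity to $A$ changes neither the vectors that solve the MEP nor the maximizers, so we may assume that the diagonal is positive. Let $\mathbf x^*$ be as in Theorem 3.3. A nonnegative solution generates a constant sequence, which converges to $\mathbf x^*$. It therefore equals $\mathbf x^*$.

If $\mathbf z$ is a global maximizer, then so is $|\mathbf z|$, and hence $|\mathbf z|=\mathbf x^*$. The equality $r(\mathbf z)=r(|\mathbf z|)$ forces adjacent entries of $\mathbf z$ to have the same sign. By connectedness, $\mathbf z=\pm\mathbf x^*$, and both of these are maximizers. □

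The estimate (3.4) also gives a rate, which the cluster point argument of [12] does not provide.

**Corollary 4.2** *Under the assumptions of Theorem 3.3, both algorithms converge R-linearly from every admissible starting point. Specifically, with $\omega$ the smallest positive value of $a_{pq}\mathbf x^*(p)\mathbf x^*(q)$,*

$$\|\mathbf x^{(k)}-\mathbf x^*\|_2=O(\theta^{k/2}),\qquad \theta:=1-\frac{\omega}{12\,n^2\,r(\mathbf x^*)}\in(0,1).$$

*Proof* We have $g(t)\le3(t-1)^2$ near $t=1$, and $\sum_{p,q}w_{pq}=r(\mathbf x^*)$. So for large $k$, (3.4) gives

$$V(\mathbf x^{(k)})\le3\,r(\mathbf x^*)\,\delta_k^2\le\frac{\Delta_k}{1-\theta}.$$

This says that $V(\mathbf x^{(k+1)})\le\theta\,V(\mathbf x^{(k)})$. Hence $\Delta_k\le V(\mathbf x^{(k)})=O(\theta^k)$, and (3.4) completes the proof. □

## 5 Concluding remarks

For a symmetric nonnegative irreducible matrix with a positive diagonal, the convergence of both algorithms to the global maximizer rests on the single inequality (3.3). The function $g$ is chosen so that $t\,g'(t)=2(t^2-1)$, which turns the linear term of (3.2) into a combination of the constraints defining $\mathcal M$. Beyond this, the proof uses only the existence of a maximizer, the Lagrange multiplier rule and the connectedness of the graph of $A$.

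We have not tried to optimize the constant $\theta$. The argument depends on the nonnegativity of $A$, and it does not address the MCP for a general symmetric matrix.
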